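# The Number of Boolean Functions Computed by Catalan Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quotient Catalan model, and/or trees with $n$ leaves and at most $k_n$ variables are identified when they differ by renaming and negating variables. We ask how many classes of Boolean functions these trees compute. If $k_n\ge(1+\delta)\log_2 n$ for a fixed $\delta>0$, the ratio of classes of functions to classes of trees is
$$(8\rho)^{-n}\exp\big(-(\gamma+o(1))\,n/\kappa_n^{2/3}\big).$$
Here $\rho=\ln4-1$, $\kappa_n=\min(k_n,n/\ln n)$, and $\gamma\approx2.703$ is given by the first zero of the Airy function. For $k$ labelled variables, we find the second-order term in the estimate of Savický and Woods for the number of functions of complexity at most $n$, provided $\omega\le n\le2^{k-\omega}$ with $\omega=k^{2/3}\ln^9k$. When $n/k^{2/3}$ has a positive finite limit, we obtain an asymptotic equivalent.

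## 1 Introduction

Most work on random Boolean expressions fixes a function and estimates the share of expressions that compute it. Lefmann and Savický [11] showed that this share converges for large and/or trees on $k$ variables. Chauvin et al. [3] treated the limit with generating functions, and Kozik [10] found its order as $k$ grows. Genitrini and Mailler [5,6] then let the number $k_n$ of variables grow with the size $n$, and identified expressions that differ only in the names and signs of their variables. They counted the resulting classes of trees, estimated the probability of each fixed class of functions, and found that the model saturates at $k_n\approx n/\ln n$.

In that model every fixed class of functions has vanishing probability. We ask how many classes have positive probability.

The closest earlier result concerns labelled variables. Let $F(n,k)$ be the number of functions of $k$ variables that have an and/or expression of size at most $n$. Savický and Woods [14] proved that
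$$F(n,k)^{1/n}\sim \frac{2k}{\ln4-1}$$
when $n,k\to\infty$ and $n\le2^k/k^{\alpha(k)}$ with $\alpha(k)\to\infty$. The constant comes from counting expressions modulo associativity and commutativity. So the remaining laws of Boolean algebra cost only a factor $e^{o(n)}$. To our knowledge, this factor has not been determined.

We show that, in a slightly smaller range of $n$, the factor is a stretched exponential. Its leading order is accounted for by a single law: in $x\land g$ or $x\lor g$, the variable $x$ can be eliminated from $g$. The main difficulty is to show that no other law matters at this order. We do so by reconstructing an expression from its function when its repeated variables are far apart.

Several ideas come from earlier work. The count modulo associativity and commutativity is that of [14], and our way of assembling long expressions from short ones follows the approach of Lupanov [12] and of [14]. The reconstruction extends the classical one for read-once functions (see [8]). Bounding a recurrence by an Airy profile is in the spirit of Elvey Price, Fang and Wallner [4]. Our comparison of a tree parameter with a Łukasiewicz path is in the spirit of Marckert and Mokkadem [13].

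Section 2 sets up the model and Section 3 states the three theorems. Section 4 presents the technical tools, and Section 5 derives the theorems from them. The tools are proved in the appendices.

## 2 Classes of functions and reduced formulas

### 2.1 Contextual definitions

An **and/or tree** is a binary plane tree with internal nodes labelled $\land$ or $\lor$ and leaves labelled by literals. Its **size** is its number of leaves. The **complexity** $L(f)$ is the least size of a tree computing $f$, and constants have complexity $0$. Two trees, or two functions, are **equivalent** if a signed permutation of the variables maps one to the other.

Let $k_n\le n$. Following [5], $T_n$ is the number of classes of trees of size $n$ with at most $k_n$ variables, and $\mathbb P_n\langle f\rangle$ is the proportion of them that compute the class $\langle f\rangle$. We study
$$N_n=\#\{\langle f\rangle:\ \mathbb P_n\langle f\rangle>0\}.$$
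A leaf $x$ can be replaced by $x\land x$. Hence, for $n\ge2$, $N_n$ is the number of classes with complexity at most $n$ and at most $k_n$ essential variables.

Put $a_p=p^n/(p!\,2^p)$ and $a^*=\max_{p\le k_n}a_p$. Propositions 1 and 2 of [5] give
$$T_n=16^n\,a^*\,n^{O(1)}.\tag{1}$$
By Lemma 1 of [5], the sequence $(a_p)$ is unimodal, with mode asymptotic to $n/\ln n$.

### 2.2 Formulas

A **formula** is an and/or tree modulo associativity and commutativity. It is thus an unordered rooted tree whose internal nodes, or **gates**, have at least two children and alternate between $\land$ and $\lor$. We say that $v$ is *below* $c$ if $v$ belongs to the subtree rooted at $c$.

**Definition 1.** Two distinct leaves **conflict** if one is below the parent of the other. A formula is **reduced** if conflicting leaves carry different variables.

A minimal formula of a non-constant function is reduced. Indeed, if a literal is a child of a gate, the other occurrences of its variable below that gate can be replaced by constants and eliminated. A minimal formula also has no two equal sibling subformulas.

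## 3 Results

Let $-\alpha_1>-\alpha_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$. Set
$$\rho=\ln4-1,\qquad\gamma_j=(4\rho)^{1/3}\alpha_j,\qquad\gamma=\gamma_1\approx2.703 .$$

**Theorem 1.** *Fix $\delta>0$. Suppose that $(1+\delta)\log_2n\le k_n\le n$ for large $n$, and let $\kappa_n=\min(k_n,n/\ln n)$. As $n\to\infty$,*
$$\frac{N_n}{T_n}=(8\rho)^{-n}\exp\Big(-(\gamma+o(1))\frac{n}{\kappa_n^{2/3}}\Big).$$

Beyond the saturation threshold, the last factor is $\exp(-(\gamma+o(1))\,n^{1/3}\ln^{2/3}n)$. The lower bound on $k_n$ is nearly necessary. If $k_n\to\infty$ and $k_n\le\log_2n$, there are at most $2^n$ functions, whereas $T_n$ grows faster than any exponential.

**Theorem 2.** *Let $\omega_k=k^{2/3}\ln^9k$. As $k\to\infty$, uniformly for $\omega_k\le n\le2^{k-\omega_k}$,*
$$F(n,k)=\Big(\frac{2k}{\rho}\Big)^n\exp\Big(-(\gamma+o(1))\frac{n}{k^{2/3}}\Big).$$

Equivalently, $F(n,k)^{1/n}=\frac2\rho\big(k-(\gamma+o(1))k^{1/3}\big)$ in this range. The correction first appears when $n$ is of order $k^{2/3}$, and there all the zeros contribute.

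**Theorem 3.** *If $k\to\infty$ and $n/k^{2/3}\to x\in(0,\infty)$, then*
$$F(n,k)\sim8\Big(\frac{2k}{\rho}\Big)^{n-1}\sum_{j\ge1}e^{-\gamma_jx}.$$
*Moreover, a proportion $1-o(1)$ of these functions have complexity exactly $n$ and a unique minimal formula.*

## 4 Technical key points

### 4.1 An upper bound that allows symmetries

To count classes we need to count formulas that are invariant under a signed permutation $\pi$. We say that $\pi$ *fixes* a variable $x$ if it maps the literal $x$ to itself.

**Proposition 1.** *Let $0<\gamma'<\gamma$ and let $k$ be large enough. Let $\pi$ be a signed permutation of $p\le k^{5/4}$ variables that fixes at most $k$ of them. For every $n$, the number of $\pi$-invariant minimal formulas of size at most $n$ on these variables is at most*
$$2\,(2k/\rho)^n\exp(-\gamma' n/k^{2/3}).$$

The proof is in Appendix A.

### 4.2 Sparse formulas are determined by their functions

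Fix an integer $r\ge12$ and put $D=10r$. Two nodes are **close** if their distance is at most $D$. A leaf $a$ **sees** a leaf $u$ if their lowest common ancestor is at most $D$ levels above $a$. In other words, $a$ is within distance $D$ of the *branch* of $u$, the path from the root to $u$.

A **collision** is a pair of distinct leaves with the same variable. A leaf is **repeated** if it belongs to a collision, and **single** otherwise.

**Definition 2.** A reduced formula is **sparse** if the following hold.

- **(S1)** Every node has a leaf at most $r$ levels below it, and no repeated leaf is close to the root.
- **(S2)** The two leaves of a collision are never close, and no three repeated leaves are pairwise close.
- **(S3)** If $\{a,u\}$ is a collision and $a$ sees $u$, then no other repeated leaf is close to $a$.
- **(S4)** There are no distinct collisions $\{a,b\}$ and $\{u,v\}$ such that each of $a,b$ sees $u$ or $v$.

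**Proposition 2.** *Two formulas that are sparse for the same $r$ and compute the same function are equal.*

The proof is in Appendix B.

### 4.3 Random shapes

Let $\tau$ be a Galton–Watson tree with offspring law
$$\mu_0=\frac{\rho}{\ln2},\qquad\mu_1=0,\qquad\mu_j=\frac{(\ln2)^{j-1}}{j!}\quad(j\ge2).$$
This law has mean $1$ and variance $\sigma^2=2\ln2$, so $\mu_0\sigma^2=2\rho$. Let $\lambda$ and $\zeta$ be the numbers of leaves and nodes of $\tau$. Note that $\zeta<2\lambda$. A plane tree with $m$ leaves and no unary node has probability $\rho^m/(\ln2\,\prod_g\deg(g)!)$, the product being over its gates. By [9, (I)],
$$\mathbb P(\lambda=m)\sim\frac{\sqrt\rho}{2\sqrt\pi\,\ln2}\,m^{-3/2}.\tag{2}$$

List the leaves by non-decreasing depth, and let $d(u)$ be the number of earlier leaves in conflict with $u$. The parents of these leaves are ancestors of $u$, so these leaves also conflict with each other. The number of reduced labellings by $k$ variables is therefore $(2k)^\lambda\,\Pi(\tau)$, where
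$$\Pi(\tau)=\prod_u\Big(1-\frac{d(u)}k\Big)_+ .$$
We write $Q=\sum_ud(u)$ for the number of conflicting pairs.

Give each labelled plane tree the weight $1/\prod_g\deg(g)!$. The plane versions of a formula have total weight at most $1$, with equality if it has no equal siblings. There are two choices for the root connective, so the reduced formulas of size $m\ge2$ have total weight
$$Z(m,k)=2\ln2\,(2k/\rho)^m\;\mathbb E[\Pi(\tau);\ \lambda=m].\tag{3}$$
In particular, there are at most $Z(m,k)$ minimal formulas of size $m$.

From now on $\Lambda=\ln k$ and $r=\lceil3\log_2\Lambda\rceil$.

**Definition 3.** A tree is **regular** if:

- it has at most $k^{2/3}\Lambda^3$ nodes, each with at most $\Lambda^3$ children;
- the subtree rooted at any node has height at most $\Lambda^2\sqrt s$, where $s$ is its number of nodes;
- every node has a leaf at most $r$ levels below it.

In a regular tree $d(u)\le k^{1/3+o(1)}$, so $\Pi(\tau)=\exp(-(1+o(1))Q/k)$.

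**Lemma 1.** *A uniform reduced labelling of a regular tree is sparse with probability $1-o(1)$, uniformly over regular trees.*

With Proposition 2, this gives, uniformly for $m\ge2$,
$$F(m,k)\ge(1-o(1))\,2\ln2\,(2k/\rho)^m\;\mathbb E[\Pi(\tau);\ \lambda=m,\ \tau\text{ regular}].\tag{4}$$

Let $(S_i)$ be the Łukasiewicz path of $\tau$. It is a centred random walk with step variance $\sigma^2$, started at $0$ and stopped when it hits $-1$ at time $\zeta$. Put $A=\sum_{i<\zeta}S_i$.

**Lemma 2.** *There are a constant $c>0$ and events $\mathcal G_k$ with $\mathbb P(\zeta\le k^{2/3}\Lambda^3,\ \mathcal G_k\text{ fails})\le e^{-c\Lambda^3}$ for large $k$, such that on $\mathcal G_k$ the tree is regular and, uniformly,*
$$|\lambda-\mu_0\zeta|\le k^{0.4},\qquad Q=(2\mu_0^2+o(1))A+o(k).$$

**Proposition 3.** *Fix $\varepsilon>0$. For all large $k$ there is $m=\Theta(k^{2/3}\Lambda^2)$ such that*
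$$F(m,k)\ge(2k/\rho)^m\,e^{-(\gamma+\varepsilon)m/k^{2/3}}.$$
*Moreover, $F(m',k)\ge(2k/\rho)^{m'}e^{-O(\Lambda^8)}$ for $2\le m'\le m+4$. The implied constants depend only on $\varepsilon$.*

These three statements are proved in Appendix C.

## 5 Behaviour of the number of functions

### 5.1 The critical window

*Proof of Theorem 3.* Condition on $\lambda=n$. By (2) and Lemma 2, $\mathcal G_k$ holds with probability tending to $1$. By Kortchemski's invariance principle [9, (II)], $(S_{\lfloor\zeta t\rfloor}/(\sigma\sqrt\zeta))_{0\le t\le1}$ converges in law to the normalized Brownian excursion. Let $\mathcal B$ be the area of this excursion. Then $Q/k$ converges in law to
$$2\mu_0^2\,\sigma\,(x/\mu_0)^{3/2}\,\mathcal B=\sqrt{8\rho}\;x^{3/2}\mathcal B.$$
The formula of Darling and Louchard [7, (80)] states that
$$\mathbb E\,e^{-t\mathcal B}=\sqrt{2\pi}\,t\sum_j\exp(-2^{-1/3}\alpha_jt^{2/3})\qquad(t>0).$$
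Hence
$$\mathbb E[\Pi\mid\lambda=n]\longrightarrow4\sqrt{\pi\rho}\;x^{3/2}\sum_je^{-\gamma_jx}.$$
By (2) and (3), $Z(n,k)\sim8(2k/\rho)^{n-1}\sum_je^{-\gamma_jx}$. By (4), $F(n,k)\ge(1-o(1))Z(n,k)$.

On the other hand, $Z(m,k)=O((2k/\rho)^mm^{-3/2})$. So there are $O(Z(n,k)/k)$ minimal formulas of size less than $n$, and at most $(1+o(1))Z(n,k)$ of size at most $n$. Every non-constant function has at least one minimal formula. All the assertions follow. ∎

### 5.2 Long expressions

*Proof of Theorem 2.* The upper bound is Proposition 1 with $\pi$ the identity.

For the lower bound, fix $\varepsilon>0$. Reserve $b=\lceil4\log_2k\rceil$ *address* variables, and call the other $k'=k-b$ variables *data* variables. Let $m$ be given by Proposition 3 for $k'$ variables. Put
$$q=1+\Big\lfloor\frac{n-5}{m+3}\Big\rfloor,\qquad m'=n-3-(q-1)(m+3)\in[2,m+4].$$
We shall combine $q$ functions of the data variables into one function from which they can be recovered.

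Let $h=\lceil(2m+8)\log_2k\rceil$. We can choose greedily $k'$ vectors of $\mathbb F_2^h$ such that any $2m+8$ of them are linearly independent, since each step excludes fewer than $k^{2m+8}$ vectors. Let $V\subseteq\mathbb F_2^{k'}$ be the row space of the matrix with these columns. Every coset of $V$ projects onto every set of $2m+8$ coordinates. Therefore two distinct functions of complexity at most $m+4$ differ on every coset.

There are $k'-h$ independent parities that vanish on $V$. Since $b+h\le\omega_k$, we have $q\le n\le2^{k'-h}$. Build a decision tree with $\lceil q/2^b\rceil$ leaves that queries these parities in order. Extend its leaves by queries to the address variables until there are $q$ leaves. At these leaves, place arbitrary functions $f_1,\dots,f_q$ of the data variables, with $L(f_i)\le m$ for $i<q$ and $L(f_q)\le m'$.

Each leaf is reached by some address together with a whole coset of $V$. So different sequences $(f_i)$ give different functions.

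A query to $g$ is written $(g\land\cdot)\lor(\bar g\land\cdot)$ and costs $2L(g)$ leaves. A parity has complexity at most $4k^2$, and there are at most $q/k^4$ parity queries. All queries together thus cost at most $3q$ leaves, and the total size is at most $(q-1)m+m'+3q=n$. Consequently,
$$F(n,k)\ge F(m,k')^{q-1}F(m',k')\ge\Big(\frac{2k'}\rho\Big)^{n-3q}\exp\Big(-(\gamma+\varepsilon)\frac n{k'^{2/3}}-O(\Lambda^8)\Big).$$
The quantities $n\ln(k/k')$, $q\Lambda$ and $\Lambda^8$ are all $o(n/k^{2/3})$, uniformly in $n$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

### 5.3 Classes of functions

*Proof of Theorem 1.* Write $\kappa=\kappa_n$. Since $\ln n=o(n/\kappa^{2/3})$, by (1) it suffices to prove that
$$N_n=(2/\rho)^n\,a^*\exp\big(-(\gamma+o(1))\,n/\kappa^{2/3}\big).$$

Let $p\le k_n$ satisfy $a_p=a^*$. Then $p\sim\kappa$, and the hypothesis on $k_n$ gives $\omega_p\le n\le2^{p-\omega_p}$ for large $n$. A class contains at most $p!\,2^p$ functions of $p$ given variables. So $N_n\ge F(n,p)/(p!\,2^p)$, and Theorem 2 gives the lower bound.

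For the upper bound, $N_n-2$ is at most the number of orbits of minimal formulas of size at most $n$ under the signed permutations of $k_n$ variables. The proportion of signed permutations that fix exactly $j$ variables is at most $1/(j!\,2^j)$. Put $j_0=\lceil k_n^{4/5}\rceil$. Burnside's lemma and Proposition 1, applied with $k=\max(j,j_0)$, give for any $0<\gamma'<\gamma$
$$N_n\le2+2\Big(\frac{2j_0}\rho\Big)^n+2\Big(\frac2\rho\Big)^n\sum_{j=j_0}^{k_n}a_j\,e^{-\gamma'n/j^{2/3}}.$$
We have $j_0=o(\kappa)$ and $a^*\ge a_{\lfloor\kappa\rfloor}\ge\kappa^ne^{-O(n)}$. So the first two terms are negligible.

Fix $\varepsilon>0$. A summand with $j\le(1+\varepsilon)\kappa$ is at most $a^*\exp(-\gamma'n/((1+\varepsilon)\kappa)^{2/3})$. Larger values of $j$ occur only if $\kappa=n/\ln n$. In that case, for $i\ge(1+\varepsilon/2)\kappa$ and large $n$,
$$a_{i+1}/a_i\le e^{n/i}/(2i)\le1/e.$$
Thus $a_j\le a^*e^{-\varepsilon\kappa/3}$ for $j>(1+\varepsilon)\kappa$. These terms are negligible because $n/\kappa^{2/3}=o(\kappa)$. Letting $\varepsilon\to0$ and $\gamma'\to\gamma$ completes the proof. ∎

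## 6 Conclusion

In the ranges considered, associativity and commutativity determine the exponential part of the number of functions. The elimination of a literal below its own gate determines the stretched exponential part. The latter saturates at the threshold $n/\ln n$ found in [5].

We have not determined the lower-order factors in Theorems 1 and 2, nor the second-order term for $n>2^{k-\omega_k}$. It would also be interesting to know the probability that a random tree of the quotient model is itself minimal. Our count does not give it, because the uniform law on binary plane trees is far from uniform on formulas.

## Appendix A. Proof of Proposition 1

Choose $s,\eta>0$ with $(4\rho)^{1/3}s>\gamma'$ and $s+2\eta<\alpha_1$.

**A Riccati inequality.** The function $g(y)=(\mathrm{Ai}'/\mathrm{Ai})(y-s-2\eta)$ is smooth on $[0,\infty)$ and satisfies $g'+g^2=y-s-2\eta$. From the expansion $(\mathrm{Ai}'/\mathrm{Ai})(y)=-\sqrt y-1/(4y)+O(y^{-5/2})$, there is $X>1$ such that $g<0$ and $-\eta\le g'\le0$ on $[X-1,\infty)$.

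Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,X-1]$ and to $0$ on $[X,\infty)$. Define $\varphi$ by $\varphi(0)=g(0)$ and $\varphi'=\chi g'$. Then $\varphi$, $\varphi'$ and $\varphi''$ are bounded. With $\bar y=\min(y,X)$,
$$\varphi'(y)+\varphi(y)^2\le\bar y-s-\eta\qquad(y\ge0).\tag{5}$$
For $y\le X-1$ this follows from the equation for $g$. For $y\ge X-1$ it follows from $\varphi'(y)\le0$ and $g(\bar y)\le\varphi(y)<0$.

**A recurrence.** Put $\ell=(4\rho k)^{1/3}$ and $z=\frac\rho{2k}(1+s\ell/k)$. In this appendix a formula of size $m$ has weight $z^m$. Call a formula *admissible* if it is reduced, is $\pi$-invariant and has no equal siblings. Its *core* consists of the root and, recursively, of the $\pi$-invariant children of core gates. Core leaves carry fixed variables.

Let $V$ be a set of at most $(k-d)_+$ fixed variables. Consider the admissible formulas of height at most $h$, with a given root connective, whose core leaves have their variables in $V$. Let $G_{d,h}$ be the maximum over $V$ of their total weight. Thus $G_{d,0}=0$.

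The children of the root consist of $i$ invariant leaves, $j$ invariant gates, and $l$ orbits of length at least two. The $j$ gates avoid the variables of the $i$ leaves. There are at most $(16p)^m$ formulas of size $m$, so the total weight $\theta$ of all possible orbits satisfies
$$\theta\le\sum_{m\ge1}(16pz^2)^m=O(k^{-3/4})=o(\ell^{-2}).$$
With $y=d/\ell$, put $w_d=\rho(1+s\ell/k)(1-\bar y\ell/k)$. Then $w_d\ge2z|V|$, and
$$G_{d,h+1}\le\sum_{i,j,l}\frac{w_d^i}{i!}\,\frac{G_{d+i,h}^j}{j!}\,\frac{\theta^l}{l!},$$
where the triples $(0,0,0)$, $(1,0,0)$ and $(0,1,0)$ are omitted.

**A supersolution.** Let $b_d=1-\ln2+(2\rho/\ell)\varphi(d/\ell)$, which is positive for large $k$. We prove $G_{d,h}\le b_d$ by induction on $h$. The sum above has non-negative coefficients, so it suffices to show that
$$\Delta_d:=e^\theta\sum_{i\ge0}\frac{w_d^i}{i!}e^{b_{d+i}}-1-w_d-2b_d\le0.$$
Write $b_d=1-\ln2+a$ and $w_d=\rho+\delta$. Since $\ell/k=4\rho/\ell^2$, we have, uniformly in $d$ and $i$,
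$$\delta=\frac{4\rho^2}{\ell^2}(s-\bar y)+O(\ell^{-4}),\qquad e^{b_{d+i}-b_d}=1+\frac{2\rho\,\varphi'(y)}{\ell^2}\,i+O(i^2\ell^{-3}).$$
Also $e^{b_d+w_d}=2e^{a+\delta}$ and $1+w_d+2b_d=2+2a+\delta$. Therefore
$$\Delta_d=\delta+a^2+\frac{4\rho^2\varphi'(y)}{\ell^2}+o(\ell^{-2})=\frac{4\rho^2}{\ell^2}\big(s-\bar y+\varphi(y)^2+\varphi'(y)+o(1)\big).$$
By (5), this is negative for all $d$ once $k$ is large.

The admissible formulas thus have total weight at most $2kz+2b_0=1+o(1)$. So at most $2z^{-n}$ of them have size at most $n$. Finally, $\ln(1+s\ell/k)\ge\gamma'k^{-2/3}$ for large $k$. ∎

## Appendix B. Proof of Proposition 2

Let $t$ be a sparse formula computing $f$. Let $U$ be its set of single leaves, which we identify with their variables, and let $U_c$ be the set of those below a node $c$. Call $c$ **visible** if $U_c\ne\emptyset$. For a set $W$ of leaves, the *induced formula* $t_W$ is obtained by deleting the nodes with no leaf of $W$ below them, suppressing unary gates, and merging adjacent gates with equal connectives.

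A node with at least three leaves below it has three leaves within $r+2$ levels, by (S1). One of them is single, by (S2). Two facts follow.

- Every visible node $c$ has a **representative** $y(c)\in U_c$ at most $r+2$ levels below it.
- An invisible node is a repeated leaf, or a gate whose children are two repeated leaves.

### B.1 Neutralizing a subformula

The **neutral value** of a non-root node is $1$ if its parent is $\land$, and $0$ if its parent is $\lor$. A gate is **tight** if it has exactly two children, each of which is a repeated leaf or has a repeated leaf as a child. These two leaves are its **pins**. By (S2) they are unique, and a leaf is a pin of at most one gate.

The **clause** of a repeated leaf says that this leaf takes its neutral value. The clause of a tight gate $c$ says that at least one of its pins takes the neutral value of $c$. Other nodes have no clause.

**Lemma 3.** *Give arbitrary values to the repeated leaves, and let $c$ be a non-root node. If $c$ has a clause that fails, then $c$ is not neutral, whatever the values of the single leaves. Otherwise $c$ is neutral when all leaves of $U_c$ take the neutral value of $c$.*

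*Proof.* The first assertion and the case of a leaf are immediate. By duality, let $c$ be an $\lor$-gate. Suppose that it evaluates to $0$ although all leaves of $U_c$ are $1$. Starting from $c$, keep all children of each $\lor$-gate and one child of value $0$ of each $\land$-gate. All kept leaves have value $0$, so they are repeated.

Suppose that some $\lor$-gate other than $c$ is kept, and take a deepest one. Its grandparent then has at least three kept leaves within four levels, contrary to (S2). So each child of $c$ is a kept leaf or has one as a child. By (S2), $c$ has exactly two children. Thus $c$ is tight and its clause fails. ∎

The **side nodes** of a set $W$ of leaves are the nodes that lie outside the branches of $W$ and whose parent lies on one of these branches. Let $C(W)$ be the set of their clauses. If $C(W)$ holds, Lemma 3 lets us set the single leaves outside $W$ so that $t$ reduces to $t_W$.

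**Lemma 4.** *For $y\in U$, the leaves that appear in $C(\{y\})$ carry distinct variables.*

*Proof.* Suppose that two of them, $a$ and $u$, collide. Assume that the side node of $a$ is attached at least as high as that of $u$. Then $u$ is below the parent of the side node of $a$. If $a$ is itself this side node, then $t$ is not reduced. Otherwise $a$ is a pin. It then sees $u$ and is close to the other pin, contrary to (S3). ∎

In particular $C(\{y\})$ is satisfiable, so every single variable is essential. Its sign in $t$ is determined by the direction in which $f$ is monotone in it.

Say that a pair of variables has **type** $\circ\in\{\land,\lor\}$ if some assignment of the other variables turns $f$ into the $\circ$ of a literal of each. If both variables occur once in some formula for $f$, the only possible type is the connective of their lowest common ancestor in that formula.

### B.2 The function determines the single variables

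Let $x$ be a repeated variable. Choose a collision $\{u,v\}$ for $x$, with $u$ at least as deep as $v$. By (S2), their lowest common ancestor is more than $D/2$ levels above $u$. Among the ancestors $2$ to $9$ levels above $u$, four have the connective opposite to that of this common ancestor.

Each of the four has a child off the branch of $u$. By (S2), at most one of these four children is invisible. We thus obtain three representatives $y\in U$, each within distance $r+12$ of $u$. We call them the *partners* of $x$.

We claim that $\{x,y\}$ has both types for each partner $y$. Every leaf that appears in $C(\{u,y\})$ or $C(\{v,y\})$ sees $u$ or $v$. By (S4), the only collision among these leaves and $u,v$ is $\{u,v\}$ itself.

The parent of $v$ is not an ancestor of $u$ or $y$, so $v$ can appear in $C(\{u,y\})$ only as a pin. Likewise, $u$ can appear in $C(\{v,y\})$ only as a pin. Hence each of the two sets of clauses can be satisfied without assigning $x$. So $t_{\{u,y\}}$ and $t_{\{v,y\}}$ are both restrictions of $f$. Their connectives differ, which proves the claim.

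By (S2), a single leaf is a partner of at most two variables. Let $t'$ be another sparse formula for $f$. Let $X$ be the set of variables repeated in $t$ but not in $t'$, and define $X'$ symmetrically. A variable $x\in X$ is essential, so it occurs exactly once in $t'$. By the claim, its three partners are repeated in $t'$, and so they lie in $X'$. Thus $3|X|\le2|X'|$.

By symmetry $3|X'|\le2|X|$, so $X=X'=\emptyset$. The two formulas have the same repeated variables. The other essential variables are the single ones, so they also have the same set $U$.

### B.3 The function determines $t_U$

Let $y,y'\in U$ be at distance at most $D-6$. Every clause of $C(\{y,y'\})$ belongs to $C(\{y\})$ or to $C(\{y'\})$. By Lemma 4, a collision among their leaves would involve two side nodes attached to the path from $y$ to $y'$. This is excluded by (S2). So $C(\{y,y'\})$ is satisfiable, and the pair $\{y,y'\}$ does have the type of its lowest common ancestor.

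Call a gate **branching** if it has at least two visible children. A visible gate that is not branching has an invisible child. By (S2),

> $(\ast)$ a path of length at most $D-4$ contains at most two visible gates that are not branching.

Let $g$ be a branching gate with connective $\circ$. We show that $U_g$ is connected by pairs of type $\circ$. Take $y\in U_g$, and let $g_1,\dots,g_j=g$ be the branching $\circ$-gates on the way up from $y$ to $g$. By $(\ast)$, consecutive terms of $y,g_1,\dots,g_j$ are at most six levels apart.

Let $y_i$ be the representative of a visible child of $g_i$ off the branch of $y$. Consecutive terms of $y,y_1,\dots,y_j$ are at distance at most $2r+12\le D-6$, and their lowest common ancestors are the $g_i$. So they form pairs of type $\circ$. The representatives of the visible children of $g$ are also pairwise of type $\circ$. This proves connectedness.

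The leaf set of any $\circ$-gate of $t_U$ equals $U_g$ for some branching $\circ$-gate $g$ of $t$. This set is therefore connected by pairs of type $\circ$. Its components for the other type are exactly the leaf sets of the children of that gate in $t_U$. So $t_U$ can be read off from $f$, starting at the root.

### B.4 The function determines the repeated leaves

By Lemma 3, an assignment of the repeated variables leaves $y\in U$ essential if and only if it satisfies $C(\{y\})$. By Lemma 4, this is a conjunction of clauses in which no variable occurs twice. Its clauses are therefore its prime implicates. So $f$ determines $C(\{y\})$ as a set of clauses on *variables*. We must still decide which occurrences of a variable, for different $y$, come from the same leaf.

For a repeated leaf $u$, let $Y_u$ be the set of $y\in U$ such that $u$ appears in $C(\{y\})$. We also define a node $\hat u$.

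- If $u$ is not a pin, let $\hat u$ be its parent. Then $Y_u=U_{\hat u}$.
- If $u$ is a pin of $c$, let $\hat u$ be the parent of $c$. Then $Y_u$ consists of the single leaves below the parent of $u$ or below a sibling of $c$.

In both cases $Y_u$ lies below $\hat u$, and it is a union of sets $U_{c'}$ with $c'$ within distance $4$ of $u$. It is not empty: if the parent of $u$ is invisible, then that parent is tight and has a visible sibling.

Call two leaves of $U$ *linked* if their distance in $t_U$ is at most $2r+12$. Each set $U_{c'}$ is connected by links, as one sees by following the representatives of the ancestors of a leaf up to $c'$. The representatives of the various nodes $c'$ are at distance at most $8+2(r+2)$ in $t$, so they are linked too. Hence $Y_u$ is connected by links.

Now let $v$ be another occurrence of the variable of $u$. By reducedness or by (S3), $v$ is not below $\hat u$, and $u$ is not below $\hat v$. So $\hat u$ and $\hat v$ have disjoint subtrees. By (S2), their distance exceeds $D-6$.

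A path from $Y_u$ to $Y_v$ thus contains $D-6$ consecutive gates. By $(\ast)$, it contains a run of at least $(D-8)/3\ge2r+12$ consecutive branching gates. Their connectives alternate, so they remain distinct in $t_U$. Hence no leaf of $Y_u$ is linked to a leaf of $Y_v$.

It follows that the sets $Y_u$, for the occurrences $u$ of $x$, are the components under links of $\{y:x\text{ appears in }C(\{y\})\}$. So $f$ determines them.

Replace the variable $x$ at each repeated leaf $u$ by a new variable named $(x,Y_u)$, keeping its sign. This gives a read-once formula $\tilde t$, and $f$ determines each $C(\{y\})$ in terms of the new variables. Under any assignment of the new variables, $\tilde t$ simplifies to the formula induced by $t_U$ on the set of $y$ for which $C(\{y\})$ holds. This set is not empty, since by (S1) it contains the representative of the root.

Thus $f$ determines the function computed by $\tilde t$. A read-once formula is determined by its function, by the argument of B.3 (see also [8]). So $f$ determines $\tilde t$, and hence $t$. ∎

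## Appendix C. Proofs on random shapes

### C.1 Proof of Lemma 1

A regular tree has $m\le k^{2/3+o(1)}$ leaves and height at most $k^{1/3+o(1)}$. A ball of radius $2D$ contains $\exp(O((\ln\Lambda)^2))=k^{o(1)}$ nodes. So each leaf is seen by at most $k^{1/3+o(1)}$ leaves, and there are at most $k^{1+o(1)}$ pairs in which one leaf sees the other.

Reveal the variables in order of non-decreasing depth. Each is uniform among at least $k/2$ possibilities. Therefore $j$ prescribed collisions that form a forest occur together with probability at most $(2/k)^j$. We now apply union bounds, omitting factors $k^{o(1)}$.

A repeated leaf close to the root has probability at most $m/k$, and so does a collision of close leaves. Exclude these events. Close repeated leaves then have distinct variables. The second part of (S2) fails with probability at most $m\cdot m^3/k^3\le k^{-1/3}$. Condition (S3) fails with probability at most $k\cdot m/k^2\le k^{-1/3}$. The latter bound also covers a failure of (S4) in which the two collisions share a leaf.

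It remains to treat (S4) with four distinct leaves. Call a leaf *heavy* if its ancestor $D$ levels up (or the root, if there is none) has more than $k^{3/5}$ nodes below it. Call it *light* otherwise. Each level contains at most $k^{2/3-3/5}$ nodes with so many descendants, so there are at most $k^{2/5}$ heavy leaves. Two heavy leaves collide with probability at most $k^{-1/5}$.

We may therefore assume that $a$ is light. By the height condition on subtrees, a given leaf is seen by at most $k^{3/10}$ light leaves. Choosing $u$, $v$, $a$ and $b$ in turn, we bound the remaining probability by
$$m^2\cdot k^{3/10}\cdot k^{1/3}\cdot k^{-2}\le k^{-1/30}.\qquad∎$$

### C.2 Proof of Lemma 2

Let $v_0,v_1,\dots$ be the nodes in depth-first order. Given that $v_i$ exists, its subtree is distributed as $\tau$. We bound the probability that each regularity condition fails at $v_i$.

- It has more than $\Lambda^3$ children with probability at most $e^{-\Lambda^3}$.
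- It has no leaf within $r$ levels with probability at most $(1-\mu_0)^{2^r}\le(1-\mu_0)^{\Lambda^3}$.
- By [1, Theorem 1.2], a critical Galton–Watson tree of finite variance conditioned to have $s$ nodes has height at least $h$ with probability at most $Ce^{-ch^2/s}$. So the height condition fails with probability at most $Ce^{-c\Lambda^4}$.

A union bound over $i<k^{2/3}\Lambda^3$ gives regularity. Hoeffding's inequality, with a union bound over the possible values of $\zeta$, gives $|\lambda-\mu_0\zeta|\le k^{0.4}$ outside an event of probability $O(ke^{-k^{0.1}})$.

For the estimate on $Q$ we use the following inequality. Let $(Y_i)$ be finitely many martingale differences with $|Y_i|\le c_i\le k^{0.7}$, where $(c_i)$ is predictable. Then $\exp(\pm\eta\sum Y_i-\frac12\eta^2\sum c_i^2)$ has expectation at most $1$. Taking $\eta=k^{-0.8}$, we get
$$\Big|\sum Y_i\Big|\le k^{-0.1}\sum c_i+k^{0.9}\tag{6}$$
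with probability at least $1-2e^{-k^{0.1}}$.

The value $S_i$ is the number of right siblings of $v_i$ and of its ancestors. So $A$ counts the pairs $(v,u)$ in which $u$ is a right sibling of $v$ or of an ancestor of $v$. Let $A'$ count those in which $v$ is a leaf, and $Q_+$ those in which both are leaves. Let $J_i$ be the number of leaves below the left siblings of $v_i$, and let $I_i$ be the indicator that $v_i$ is a leaf. Then
$$A'=\sum_iI_iS_i=\sum_iJ_i,\qquad Q_+=\sum_iI_iJ_i.$$
Both $S_i$ and $J_i$ are known before the offspring of $v_i$ is revealed. Apply (6) to the differences $(I_i-\mu_0)S_i$ and $(I_i-\mu_0)J_i$. Here we truncate $S_i$, $J_i$ and the number of terms at $k^{0.7}$, which changes nothing on regular trees. This yields
$$Q_+=(\mu_0^2+o(1))A+o(k).$$

Define $Q_-$ in the same way with left siblings. The sum $Q_++Q_-$ counts each conflicting pair once, except that pairs of sibling leaves are counted twice. On regular trees, therefore, $Q=Q_++Q_-+o(k)$.

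Reverse the order of the children of each gate independently with probability $1/2$. This preserves the law of $\tau$ and its regularity. Given the tree before reversal, $Q_+-Q_-$ is a sum of independent symmetric terms, one for each gate $g$. The term of $g$ is bounded by the number $c_g$ of pairs $(v,u)$ of distinct leaves with $u$ a child of $g$ and $v$ below $g$.

On regular trees $c_g\le k^{0.7}$, and $\sum_gc_g=Q_++Q_-$. By (6), $Q_-=(1+o(1))Q_++o(k)$. Let $\mathcal G_k$ be the event that the tree is regular and all these estimates hold. ∎

### C.3 Proof of Proposition 3

Let $B$ be a Brownian motion with variance $\sigma^2$, and let $\beta>0$. The operator $\frac{\sigma^2}2\partial_y^2-\beta y$ on $(0,\infty)$, with a Dirichlet condition at $0$, has eigenfunctions $\mathrm{Ai}((2\beta/\sigma^2)^{1/3}y-\alpha_j)$ and eigenvalues $-\alpha_j(\sigma^2\beta^2/2)^{1/3}$. The first eigenfunction is positive. For $\beta=2\mu_0^2$, the first eigenvalue is $-\mu_0\gamma$.

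Fix $\beta$ slightly larger than $2\mu_0^2$. By the Feynman–Kac formula and the eigenfunction expansion, there is an integer $T$ such that
$$\inf_{y\in[1,2]}\mathbb E_y\Big[e^{-\beta\int_0^TB_t\,dt};\ \min_{[0,T]}B>0,\ B_T\in[1,2]\Big]>e^{-\mu_0(\gamma+\varepsilon/2)T}.\tag{7}$$

Put $K=\lfloor k^{2/3}\rfloor$, $I=[k^{1/3},2k^{1/3}]$ and $J=\lceil\Lambda^2\rceil$. We constrain the walk $S$ in three phases.

1. For $K$ steps it stays in $[0,3k^{1/3}]$, and it ends in $I$. A centred walk of finite variance stays positive for $K$ steps with probability of order $K^{-1/2}$. Conditioned on this, it converges after rescaling to the Brownian meander [2]. So this phase has probability at least $ck^{-1/3}$.
2. During each of $J$ periods of $TK$ steps, it stays positive and ends in $I$. By Donsker's theorem and the compactness of $[1,2]$, the bound (7) holds for each period when $k$ is large, with $\frac1k\sum S_i$ in place of the integral.
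3. It hits $-1$ within $K$ further steps without exceeding $3k^{1/3}$. By Donsker's theorem, this has probability at least $c$.

The first and last phases add $O(k)$ to $A$. The Markov property gives
$$\mathbb E\big[e^{-\beta A/k};\ K\le\zeta-JTK\le2K\big]\ge c'k^{-1/3}e^{-\mu_0(\gamma+\varepsilon/2)JT}.$$
The right side is $e^{-O(\Lambda^2)}$. By Lemma 2, restricting to $\mathcal G_k$ loses at most half of it.

On the restricted event, $\Pi\ge e^{-\beta A/k-1}$ and $\lambda\sim\mu_0JTK$. Moreover, $\lambda$ takes at most $k$ values. Since $\ln k=o(J)$, one of these values $m$ satisfies
$$\mathbb E[\Pi;\ \lambda=m,\ \tau\text{ regular}]\ge e^{-(\gamma+\varepsilon/2+o(1))\,m/k^{2/3}}.$$
Together with (4), this proves the first assertion.

Finally, let $2\le m'\le m+4$. By (2) and Lemma 2, $\tau$ is regular with $m'$ leaves with probability at least $c\,m'^{-3/2}$. Such a tree satisfies
$$Q\le m'\cdot\Lambda^2\sqrt{2m'}\cdot\Lambda^3=O(k\Lambda^8).$$
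The second assertion now follows from (4). ∎
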